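# A Short Proof of the Optimal Rates for Vector-Valued Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the upper learning rates of Meunier, Shen, Mollenhauer, Gretton and Li for spectral algorithms with output in a Hilbert space. One argument covers the well-specified and misspecified cases, every admissible smoothness and qualification, and both regimes of the theorem. It rests on two simplifications. First, Chebyshev's inequality replaces the $L_q$-embedding theorem and the truncation of the regression function. Second, a one-line recursion compares real powers of the regularized empirical and population covariance operators, which removes the separate analysis of smooth targets. The only results quoted are two standard Bernstein inequalities and the Löwner–Heinz inequality. We also give a short, independent proof of the accompanying saturation bound for ridge regression, without continuity of the kernel or compactness of the input space.

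## 1 Introduction

We consider regression of a random variable $Y$, taking values in a possibly infinite-dimensional Hilbert space $\mathcal Y$, on a covariate $X$. The goal is to estimate the minimizer $F_*$ of
$$\mathcal E(F)=\mathbb E\|Y-F(X)\|_{\mathcal Y}^2$$
by an element of a vector-valued reproducing kernel Hilbert space. *Spectral algorithms* do this by applying a filter function to the empirical covariance operator. Ridge regression, gradient descent and principal component regression are examples.

The main theorem of Meunier et al. (2024) gives learning rates for all such algorithms in a scale of interpolation norms, even when $F_*$ is unbounded and outside the hypothesis space. Its proof is long and imports several steps from the scalar analysis of Zhang et al. (2024).

**Overview of our contributions.** We (i) prove this theorem at full strength from four short lemmas and one error identity, and (ii) give a short proof of the other theorem of that paper, the saturation of ridge regression. We use no lemma of Meunier et al. or Zhang et al.

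**Saturation effect of ridge regression.** The existing lower bound controls regularized kernel functions uniformly over the input space, by a covering argument. We work with one eigenvector at a time: each population eigenvalue above a critical level contributes at least a constant multiple of $1/n$ to the variance.

**Learning rates of vector-valued spectral algorithms.** The existing upper bound has two laborious parts.

The first concerns an empirical average of the approximation residual. This residual may be unbounded, so applying Bernstein's inequality requires an $L_q$-embedding, a truncation level tuned to each regime, and bounds on the discarded part. We observe that no exponential inequality is needed here. The variance of the average is smaller than the squared target accuracy by a factor tending to zero, so Chebyshev's inequality suffices.

The second transfers smoothness from the regularized covariance operator $T$ to its empirical version $\hat T$. We reduce this to a bound on $T^s\hat T^{-s}$. The Löwner–Heinz inequality handles $s\in[-\frac12,\frac12]$. Since this interval has length one, the identity
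$$T^s\hat T^{-s}=T^{s-1}\hat T^{-(s-1)}+T^{s-1}(T-\hat T)\hat T^{-s}$$
reaches every larger exponent that we need, on the same concentration event.

**Related Work.** Scalar spectral algorithms were analyzed by Caponnetto (2006), Bauer et al. (2007) and Blanchard and Mücke (2018), among others. Fischer and Steinwart (2020) combined the integral operator method with an embedding condition, for ridge regression with bounded targets. Zhang et al. (2024) removed boundedness by truncation and treated filters of qualification at least one. Wang and Wang (2026) obtain scalar rates with random projections. For vector-valued output, Li et al. (2024) treat ridge regression and Meunier et al. (2024) general filters.

Several of our ingredients come from this literature:

- Comparison with a spectral cut-off of the target goes back to Caponnetto (2006) and Caponnetto and Yao (2010). So does the treatment of large exponents through their integer and fractional parts, of which our recursion is a multiplicative variant.
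- The error identity and the use of operator monotonicity for small exponents are standard.
- Lemma 1, and the covariance and noise estimates in Lemma 4, follow Fischer and Steinwart (2020). The variance bound for the residual also appears there, as an input to Bernstein's inequality.
- Second-moment arguments are usual for bounds in expectation; see Lin and Cevher (2020), where the target is bounded.
- For saturation, the bias-variance decomposition and the use of monotonicity of the variance follow Li et al. (2023).

**Structure of this paper.** Section 2 fixes the setting. Section 3 states the saturation bound, and Section 4 states the main theorem and compares the proofs. Complete proofs are in the appendices.

## 2 Background and Preliminaries

Let $X$ have law $\pi$ on a measurable space $\mathcal X$. Let $Y$ take values in a separable real Hilbert space $\mathcal Y$, with $\mathbb E\|Y\|^2<\infty$. We write $[F]$ for the $\pi$-equivalence class of a function $F$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{S_2}$ the Hilbert–Schmidt norm, and $\preceq$ the positive semidefinite order. The operator $a\otimes b$ maps $f$ to $\langle b,f\rangle a$.

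**Reproducing kernel Hilbert spaces.** Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with measurable feature map $\phi(x)=k(x,\cdot)$, and assume $k(x,x)\le\kappa^2$ almost everywhere. The vector-valued RKHS $\mathcal G$ with kernel $k\,\mathrm{Id}_{\mathcal Y}$ consists of the functions $W\phi(\cdot)$ with $W\in S_2(\mathcal H,\mathcal Y)$.

The covariance operator $C_X=\mathbb E[\phi(X)\otimes\phi(X)]$ has trace at most $\kappa^2$. We exclude the trivial case $C_X=0$. Let $\mu_1\ge\mu_2\ge\dots$ be its positive eigenvalues and $u_i$ corresponding orthonormal eigenvectors. The functions $e_i=\mu_i^{-1/2}u_i$ are orthonormal in $L_2(\pi)$. The space $\ker C_X$ is separable and its elements vanish almost everywhere, so
$$\phi(x)=\sum_i\sqrt{\mu_i}\,e_i(x)\,u_i\qquad\text{for $\pi$-almost all }x.\tag{1}$$

### 2.1 Vector-valued Regression

The regression function is $F_*(x)=\mathbb E[Y\mid X=x]$. For independent copies $(x_j,y_j)_{j=1}^n$ of $(X,Y)$ and $\lambda>0$, put $\epsilon_j=y_j-F_*(x_j)$ and
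$$\hat C_X=\frac1n\sum_j\phi(x_j)\otimes\phi(x_j),\qquad \hat C_{YX}=\frac1n\sum_jy_j\otimes\phi(x_j),$$
$$T=C_X+\lambda I,\qquad\hat T=\hat C_X+\lambda I.$$
Almost surely, $\|\hat C_X\|\le\kappa^2$.

### 2.2 Vector-valued Interpolation Space and Source Condition

For $t\ge0$, the interpolation space $[\mathcal G]^t\subseteq L_2(\pi;\mathcal Y)$ consists of the series $F=\sum_ib_i[e_i]$, with $b_i\in\mathcal Y$, such that
$$\|F\|_t^2:=\sum_i\mu_i^{-t}\|b_i\|^2<\infty.$$
Thus $\|\cdot\|_0$ is the $L_2$ norm. When $\mathcal Y=\mathbb R$ we write $[\mathcal H]^t$. By (1), for $W\in S_2(\mathcal H,\mathcal Y)$ and $0\le\gamma\le1$,
$$\|[W\phi]\|_\gamma^2=\sum_i\mu_i^{1-\gamma}\|Wu_i\|^2\le\|WT^{(1-\gamma)/2}\|_{S_2}^2.\tag{2}$$
For $\gamma=0$, the sum equals $\|WC_X^{1/2}\|_{S_2}^2$.

The source condition with smoothness $\beta>0$ is
$$F_*=\sum_ia_i[e_i]\in[\mathcal G]^\beta,\qquad\|F_*\|_\beta\le B.\tag{SRC}$$
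Values $\beta<1$ allow misspecification.

### 2.3 Further Assumptions

Let $0<p\le\alpha\le1$ and $D_2,A,\sigma,R>0$. The eigenvalue, embedding and noise conditions are
$$\mu_i\le D_2\,i^{-1/p}\quad\text{for all }i,\tag{EVD}$$
$$\|f\|_{L_\infty(\pi)}\le A\|f\|_\alpha\quad\text{for all }f\in[\mathcal H]^\alpha,\tag{EMB}$$
$$\mathbb E\big[\|Y-F_*(X)\|^m\mid X\big]\le\tfrac12m!\,\sigma^2R^{m-2}\quad\text{a.s., for all integers }m\ge2.\tag{MOM}$$

## 3 Saturation Effect of Kernel Ridge Regression

The ridge estimator is $\hat F_\lambda=\hat C_{YX}\hat T^{-1}\phi(\cdot)$. However smooth the target, its risk cannot decay faster than $n^{-2/(2+p)}$.

**Theorem 1** (Saturation of ridge regression). *Suppose that $\mu_i\ge D_1i^{-1/p}$ for all $i\ge1$, where $D_1>0$ and $p\in(0,1)$. Suppose also that $0\ne F_*\in[\mathcal G]^1$ and that $\mathbb E[\|Y-F_*(X)\|^2\mid X]\ge\sigma_0^2>0$ almost surely. There is $c>0$ such that, for every $\tau\ge0$ and all sufficiently large $n$, with probability greater than $1-e^{-\tau}$,*
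$$\inf_{\lambda>0}\ \mathbb E\Big[\|[\hat F_\lambda]-F_*\|_0^2\ \Big|\ x_1,\dots,x_n\Big]\ge c\,n^{-\frac2{2+p}}.$$

The proof is in Appendix A. Meunier et al. (2024) assume in addition that $\beta\ge2$, that $\mathcal X\subset\mathbb R^d$ is compact and that $k$ is Hölder continuous. The condition $F_*\ne0$ is implicit in their bias bound and explicit in Li et al. (2023). It cannot be dropped: if $F_*=0$ and the noise is bounded, the risk is $O(1/(n\lambda))$.

## 4 Optimal rates for general spectral algorithms

**Definition** (Filter function). A family $g_\lambda:[0,\infty)\to[0,\infty)$, indexed by $\lambda\in\Lambda\subseteq(0,\infty)$, is a *filter with qualification $\rho\ge0$* if there are constants $E,\omega_\rho$ such that, with $r_\lambda(x)=1-xg_\lambda(x)$,
$$x^ag_\lambda(x)\le E\lambda^{a-1}\quad(0\le a\le1),\qquad x^a|r_\lambda(x)|\le\omega_\rho\lambda^a\quad(0\le a\le\rho)\tag{3}$$
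for all $x\in[0,\kappa^2]$ and $\lambda\in\Lambda$.

**Empirical solution.** The associated estimator is
$$\hat C_\lambda=\hat C_{YX}\,g_\lambda(\hat C_X),\qquad\hat F_\lambda=\hat C_\lambda\phi(\cdot).$$

**Learning rates.** The following statement contains the main theorem of Meunier et al. (2024).

**Theorem 2** (Upper learning rates). *Assume (EVD), (EMB), (MOM) and (SRC), with $0<p\le\alpha\le1$. Let the filter have qualification $\rho$, and let $0\le\gamma\le1$ and $\gamma<\beta\le2\rho+\gamma$. In each case below there is a constant $J$, independent of $n$ and $\tau$, such that for every $\tau\ge1$ and all sufficiently large $n$ the bound holds with probability at least $1-5e^{-\tau}$.*

1. *If $\beta+p\le\alpha$ and $\lambda_n=\Theta\big((n/\log^\theta n)^{-1/\alpha}\big)$ for some $\theta>1$, then*
$$\|[\hat F_{\lambda_n}]-F_*\|_\gamma^2\le\tau^2J\Big(\frac n{\log^\theta n}\Big)^{-\frac{\beta-\gamma}\alpha}.$$
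2. *If $\beta+p>\alpha$ and $\lambda_n=\Theta\big(n^{-1/(\beta+p)}\big)$, then*
$$\|[\hat F_{\lambda_n}]-F_*\|_\gamma^2\le\tau^2J\,n^{-\frac{\beta-\gamma}{\beta+p}}.$$

*Both $J$ and the threshold on $n$ are independent of $\mathcal Y$ and depend on $F_*$ only through $B$ and $\beta$.*

The proof is in Appendix B. The original statement has $\beta\le2\rho$ and probability $1-6e^{-\tau}$. The weaker requirement $\beta-\gamma\le2\rho$ is familiar from the well-specified scalar case (Blanchard and Mücke, 2018).

**Remark 1** (Comparison to Meunier et al.). Our proof needs neither the $L_q$-embedding theorem nor truncation, and it uses no supremum bound on the target or its approximation. Lemma 3 replaces the estimate for the filter residual that Meunier et al. import from the proof of Zhang et al. (2024, Theorem 16). The two regimes differ only in the final check on $\lambda_n$.

The argument also avoids three side conditions in the May 2024 version of their proof. Their estimation error bound is stated for $\alpha<1$. Their truncation in the first regime uses (EMB) with some exponent $\alpha'<\alpha$. The imported estimate comes from a setting with $\rho\ge1$.

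**Remark 2** (The sample size threshold). As in the original theorem, the threshold depends on $\tau$. The truncation argument requires a negative power of $n$ to fall below $e^{-\tau}$. Chebyshev's inequality requires $A^2/(n\lambda_n^\alpha)\le e^{-\tau}$. In the second regime the left side is again a negative power of $n$. In the first it has order $\log^{-\theta}n$, and it improves to a negative power if one uses the exponent $\alpha'$ that the earlier proof assumes.

# Appendices

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. They can be read independently. Appendix C states the three classical inequalities that we quote.

## A Saturation Effect with Tikhonov Regularization

*Proof of Theorem 1.* Put $\ell=n^{-1/(2+p)}$ and $\delta=\|F_*\|_0/(4\kappa\|F_*\|_1)\in(0,\frac14]$. Apply Theorem C.1 to $\phi(X)\otimes\phi(X)$, with $v=L=\kappa^2$ and with $\tau+1$ in place of $\tau$. Since $n^{-1/2}=o(\ell)$, for large $n$ the event
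$$\|\hat C_X-C_X\|\le\delta\ell$$
has probability greater than $1-e^{-\tau}$. We work on this event and take $n$ large enough that $\ell\le D_1$.

The operator $C_*=\sum_i\mu_i^{-1/2}a_i\otimes u_i$ satisfies $[C_*\phi]=F_*$ and $\|C_*\|_{S_2}=\|F_*\|_1$. With $W=\lambda C_*\hat T^{-1}$, we have
$$\hat C_{YX}\hat T^{-1}-C_*=-W+\frac1n\sum_j\epsilon_j\otimes\hat T^{-1}\phi(x_j).$$
Given the inputs, the $\epsilon_j$ are independent and centered. By (2), the conditional risk is therefore at least
$$\|WC_X^{1/2}\|_{S_2}^2+\frac{\sigma_0^2}n\sum_i\mu_i\langle u_i,\hat C_X\hat T^{-2}u_i\rangle.\tag{4}$$

**Bounding the bias term when $\lambda\ge\ell$.** From $\lambda C_*=W\hat T$ we get
$$\lambda C_*C_X^{1/2}=WC_X^{1/2}T+W(\hat C_X-C_X)C_X^{1/2}.$$
Since $\|W\|_{S_2}\le\|F_*\|_1$, taking norms gives
$$\lambda\|F_*\|_0\le(\kappa^2+\lambda)\|WC_X^{1/2}\|_{S_2}+\tfrac\ell4\|F_*\|_0.$$
Hence
$$\|WC_X^{1/2}\|_{S_2}\ge\frac{3\lambda\|F_*\|_0}{4(\kappa^2+\lambda)}\ge\frac{3\|F_*\|_0}{4(\kappa^2+1)}\,\ell.$$

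**Bounding the variance term when $\lambda<\ell$.** Fix $i$ with $\mu_i\ge\ell$, and let $\nu_i$ be the spectral probability measure of $\hat C_X$ at $u_i$. Then
$$\int(t-\mu_i)^2\,d\nu_i(t)=\|(\hat C_X-C_X)u_i\|^2\le\mu_i^2/16,$$
so $\nu_i([\mu_i/2,3\mu_i/2])\ge\frac34$ by Chebyshev's inequality. On this interval,
$$\frac{\mu_it}{(t+\lambda)^2}\ge\frac{\mu_it}{(t+\mu_i)^2}\ge\frac29.$$
The $i$-th term of the sum in (4) is thus at least $\frac16$. There are at least $\lfloor(D_1/\ell)^p\rfloor\ge\frac12(D_1/\ell)^p$ such indices. As $1/n=\ell^{2+p}$, the variance term is at least $\sigma_0^2D_1^p\ell^2/12$.

In both cases (4) is at least a fixed positive multiple of $\ell^2=n^{-2/(2+p)}$. ∎

## B Learning rates for spectral algorithms

We compare $\hat F_\lambda$ with a spectral cut-off $F_\lambda$ of the target. After the preliminary bounds of B.1, we treat the approximation error $F_*-[F_\lambda]$ in B.2 and the estimation error $\hat F_\lambda-F_\lambda$ in B.3.

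Throughout, the hypotheses of Theorem 2 hold and $0<\lambda\le\min\{1,\mu_1\}$. We write
$$h(x)=T^{-1/2}\phi(x),\qquad M=A^2\lambda^{-\alpha},\qquad\mathcal N=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad K=\kappa^2+1.$$

### B.1 Fourier expansion

**Lemma 1.** *We have $\|h(X)\|^2\le M$ almost surely, and $\mathbb E\|h(X)\|^2=\mathcal N\le D\lambda^{-p}$ for a constant $D$ independent of $\lambda$.*

*Proof.* By (1), $\|h(x)\|^2=\sum_i\frac{\mu_i}{\mu_i+\lambda}e_i(x)^2$, which has mean $\mathcal N$.

By (EMB), outside a single null set, $|\sum_ib_i\mu_i^{\alpha/2}e_i(x)|\le A\|b\|_{\ell_2}$ for all finitely supported rational sequences $b$. Hence $\sum_i\mu_i^\alpha e_i(x)^2\le A^2$. The first claim follows from $\frac\mu{\mu+\lambda}\le\min\{1,\mu/\lambda\}\le(\mu/\lambda)^\alpha$.

If $p=1$, then $\mathcal N\le\kappa^2/\lambda$. If $p<1$, then (EVD) gives
$$\mathcal N\le\int_0^\infty\min\{1,D_2t^{-1/p}/\lambda\}\,dt=\frac{D_2^p}{1-p}\lambda^{-p}.\qquad∎$$

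### B.2 Approximation error

Define the finite sum $C_\lambda$ and the residual $\eta$ by
$$C_\lambda=\sum_{\mu_i\ge\lambda}\mu_i^{-1/2}a_i\otimes u_i,\qquad F_\lambda=C_\lambda\phi=\sum_{\mu_i\ge\lambda}a_ie_i,\qquad\eta=F_*-F_\lambda.$$
These do not depend on the filter.

**Lemma 2.** *We have $\|\eta\|_t\le B\lambda^{(\beta-t)/2}$ for $0\le t\le\beta$, and $\|C_\lambda T^{(1-\beta)/2}\|_{S_2}\le\sqrt2B$.*

*Proof.* First, $\|\eta\|_t^2=\sum_{\mu_i<\lambda}\mu_i^{\beta-t}\mu_i^{-\beta}\|a_i\|^2\le\lambda^{\beta-t}B^2$. Second,
$$\|C_\lambda T^{(1-\beta)/2}\|_{S_2}^2=\sum_{\mu_i\ge\lambda}\frac{\mu_i+\lambda}{\mu_i}\,(\mu_i+\lambda)^{-\beta}\|a_i\|^2\le2B^2.\qquad∎$$

### B.3 Estimation error

We need to control only two random quantities:
$$\Delta=T^{-1/2}(T-\hat T)T^{-1/2},\qquad Z=(\hat C_{YX}-C_\lambda\hat C_X)T^{-1/2}.$$
The next lemma is deterministic. It uses only that $T$ and $\hat T$ are self-adjoint with spectra in $[\lambda,K]$.

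**Lemma 3** (Comparison of powers). *Let $q\ge0$ and suppose that $\|\Delta\|\le\frac12(\lambda/K)^q$. Then*
$$\|T^s\hat T^{-s}\|\le\sqrt2\quad\text{for }|s|\le\tfrac12,\qquad\quad\|T^s\hat T^{-s}\|\le s+2\quad\text{for }-\tfrac12\le s\le q+\tfrac12.$$

*Proof.* Since $\|\Delta\|\le\frac12$, we have $T\preceq2\hat T$ and $\hat T\preceq2T$. For $0\le s\le\frac12$, Theorem C.3 gives $T^{2s}\preceq2\hat T^{2s}$, and so
$$\|T^s\hat T^{-s}\|^2=\|\hat T^{-s}T^{2s}\hat T^{-s}\|\le2.$$
Exchanging $T$ and $\hat T$ and taking adjoints covers $-\frac12\le s\le0$. As $\sqrt2\le\frac32$, both bounds hold for $|s|\le\frac12$.

For $\frac12<s\le q+\frac12$,
$$T^s\hat T^{-s}-T^{s-1}\hat T^{-(s-1)}=T^{s-1}(T-\hat T)\hat T^{-s}=T^{s-\frac12}\,\Delta\,\big(T^{\frac12}\hat T^{-\frac12}\big)\,\hat T^{-(s-\frac12)}.$$
The right side has norm at most $\sqrt2\,\|\Delta\|(K/\lambda)^{s-1/2}\le1$. The second bound therefore passes from $s-1$ to $s$, and induction completes the proof. ∎

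**Lemma 4** (Concentration). *Let $\tau\ge1$ and suppose that $w:=\tau M\log(8e\mathcal N)/n\le1$. With probability at least $1-4e^{-\tau}-M/n$,*
$$\|\Delta\|\le3\sqrt w\qquad\text{and}\qquad\|Z\|_{S_2}\le2B\lambda^{\beta/2}+4\sqrt2\,\tau\,\frac{\sigma\sqrt{\mathcal N}+R}{\sqrt n}.$$

*Proof.* Since $\lambda\le\mu_1$, we have $\mathcal N\ge\frac12$, so $w\le1$ implies $M\le n$. Split $Z$ into a noise part and a residual part:
$$Z=Z_1+Z_2,\qquad Z_1=\frac1n\sum_j\epsilon_j\otimes h(x_j),\qquad Z_2=\frac1n\sum_j\eta(x_j)\otimes h(x_j).$$

**Covariance.** The operator $-\Delta$ is the centered empirical mean of $\xi=h(X)\otimes h(X)$. By Lemma 1, $\|\xi\|\le M$ and $\mathbb E\xi^2\preceq V:=MC_XT^{-1}$. Here $\operatorname{tr}V=M\mathcal N$ and $M/2\le\|V\|\le M$. By Theorem C.2, except with probability $2e^{-\tau}$,
$$\|\Delta\|\le\tfrac43w+\sqrt{2w}\le3\sqrt w.$$

**Noise.** The summands of $Z_1$ are centered. By (MOM) and Lemma 1,
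$$\mathbb E\|\epsilon_1\otimes h(x_1)\|_{S_2}^m\le\tfrac12m!\,\sigma^2\mathcal N\,(R\sqrt M)^{m-2}.$$
Theorem C.1 and $M\le n$ give $\|Z_1\|_{S_2}\le4\sqrt2\,\tau(\sigma\sqrt{\mathcal N}+R)/\sqrt n$, except with probability $2e^{-\tau}$.

**Residual.** By (1) and orthonormality of the $e_i$,
$$\mathbb EZ_2=\sum_{\mu_i<\lambda}\sqrt{\frac{\mu_i}{\mu_i+\lambda}}\;a_i\otimes u_i,\qquad\text{so}\qquad\|\mathbb EZ_2\|_{S_2}\le\|\eta\|_0.$$
By independence and Lemma 1,
$$\mathbb E\|Z_2-\mathbb EZ_2\|_{S_2}^2\le\frac1n\,\mathbb E\big[\|\eta(X)\|^2\|h(X)\|^2\big]\le\frac Mn\|\eta\|_0^2.$$
Chebyshev's inequality and Lemma 2 give $\|Z_2\|_{S_2}\le2\|\eta\|_0\le2B\lambda^{\beta/2}$, except with probability $M/n$.

A union bound over the three events proves the lemma. ∎

*Proof of Theorem 2.* Put $\lambda=\lambda_n$, $s=(\beta-1)/2$ and $q=\max\{0,s-\frac12\}$. Then $-\frac12\le s\le q+\frac12$.

**The choice of $\lambda$.** In both regimes, $\lambda\to0$ and $\log(1/\lambda)=O(\log n)$. Moreover, for some $c_0>0$ and all large $n$,
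$$n\lambda^{\beta+p}\ge c_0,\qquad\text{and}\qquad\frac{n\lambda^{\alpha+2q}}{\log n}\to\infty.\tag{5}$$
Indeed, in the first regime $q=0$ and $n\lambda^{\beta+p}\ge n\lambda^\alpha=\Theta(\log^\theta n)$. In the second, $n\lambda^{\beta+p}=\Theta(1)$ and $\alpha+2q=\max\{\alpha,\alpha+\beta-2\}<\beta+p$.

Fix $\tau\ge1$. By (5) and Lemma 1, for all large $n$ we have $3\sqrt w\le\frac12(\lambda/K)^q$ and $M/n\le e^{-\tau}$. We also have $\mathcal N/n\le D\lambda^\beta/c_0$ and $1/n\le\lambda^\beta/c_0$. By Lemma 4, with probability at least $1-5e^{-\tau}$, the hypothesis of Lemma 3 holds and
$$\|Z\|_{S_2}\le c_1\tau\lambda^{\beta/2},\qquad c_1=2B+4\sqrt{2/c_0}\,(\sigma\sqrt D+R).\tag{6}$$
We work on this event.

**The error identity.** Since $I=\hat C_Xg_\lambda(\hat C_X)+r_\lambda(\hat C_X)$,
$$\hat C_\lambda-C_\lambda=ZT^{1/2}g_\lambda(\hat C_X)-C_\lambda r_\lambda(\hat C_X).$$
Functions of $\hat C_X$ commute with one another, so
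$$\begin{aligned}(\hat C_\lambda-C_\lambda)\hat T^{\frac{1-\gamma}2}={}&Z\cdot T^{\frac12}\hat T^{-\frac12}\cdot\hat T^{1-\frac\gamma2}g_\lambda(\hat C_X)\\&-C_\lambda T^{-s}\cdot T^s\hat T^{-s}\cdot\hat T^{\frac{\beta-\gamma}2}r_\lambda(\hat C_X).\end{aligned}\tag{7}$$
The first factors of the two products are bounded by (6) and Lemma 2, and the middle factors by Lemma 3.

For the last factors, (3) gives $(x+\lambda)g_\lambda(x)\le2E$. Together with $x+\lambda\le2\max\{x,\lambda\}$, it also gives $(x+\lambda)^a|r_\lambda(x)|\le\omega_\rho(2\lambda)^a$ for $0\le a\le\rho$. Since $(\beta-\gamma)/2\le\rho$,
$$\|\hat T^{1-\frac\gamma2}g_\lambda(\hat C_X)\|\le2E\lambda^{-\frac\gamma2},\qquad\|\hat T^{\frac{\beta-\gamma}2}r_\lambda(\hat C_X)\|\le\omega_\rho(2\lambda)^{\frac{\beta-\gamma}2}.$$

**Putting it together.** Taking adjoints in Lemma 3 gives $\|\hat T^{-(1-\gamma)/2}T^{(1-\gamma)/2}\|\le\sqrt2$. By (2) and (7),
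$$\begin{aligned}\|[\hat F_\lambda-F_\lambda]\|_\gamma&\le\sqrt2\,\big\|(\hat C_\lambda-C_\lambda)\hat T^{\frac{1-\gamma}2}\big\|_{S_2}\\&\le4Ec_1\tau\lambda^{\frac{\beta-\gamma}2}+(\beta+3)B\omega_\rho(2\lambda)^{\frac{\beta-\gamma}2}.\end{aligned}$$
Adding the approximation error $\|\eta\|_\gamma\le B\lambda^{(\beta-\gamma)/2}$ yields
$$\|[\hat F_\lambda]-F_*\|_\gamma\le\tau\Big(B+4Ec_1+2^{\beta/2}(\beta+3)B\omega_\rho\Big)\lambda^{\frac{\beta-\gamma}2}.$$
Squaring and substituting $\lambda_n$ gives both rates. The constant and the conditions on $n$ involve neither $\mathcal Y$ nor any property of $F_*$ beyond (SRC). ∎

## C Auxiliary Results

In the first two statements, $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, and $\tau\ge1$.

**Theorem C.1** (Bernstein's inequality in Hilbert space; Pinelis and Sakhanenko, 1986, in the form of Fischer and Steinwart, 2020, Theorem 26). *Let $\xi$ take values in a separable Hilbert space, with $\mathbb E\|\xi\|^m\le\frac12m!\,v^2L^{m-2}$ for all integers $m\ge2$. With probability at least $1-2e^{-\tau}$,*
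$$\Big\|\frac1n\sum_j\xi_j-\mathbb E\xi\Big\|\le4\sqrt2\,\tau\Big(\frac v{\sqrt n}+\frac Ln\Big).$$

**Theorem C.2** (Bernstein's inequality for operators; Tropp, 2015, Chapter 7, and Minsker, 2017; see also Fischer and Steinwart, 2020, Theorem 27). *Let $\xi$ be a random self-adjoint Hilbert–Schmidt operator on a separable Hilbert space. Suppose that $\|\xi\|\le L$ almost surely and that $\mathbb E\xi^2\preceq V$ for a nonzero trace class operator $V$. Put $z=\tau\log(4e\operatorname{tr}V/\|V\|)/n$. With probability at least $1-2e^{-\tau}$,*
$$\Big\|\frac1n\sum_j\xi_j-\mathbb E\xi\Big\|\le\frac43Lz+\sqrt{2\|V\|z}.$$

**Theorem C.3** (Löwner–Heinz inequality; see Pedersen, 1972). *If $P$ and $Q$ are bounded self-adjoint operators on a Hilbert space with $0\preceq P\preceq Q$, then $P^t\preceq Q^t$ for all $t\in[0,1]$.*
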